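\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\RegT}{\mathbf{Reg}_T}

\title{A Short Proof of the Lower Bound for Multi-armed Bandit\\ with Non-equivalent Multiple Plays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short self-contained proof of the regret lower bound of Vorobev and Gusev for stochastic bandits in which several arms are played at once and the reward of an arm depends on its slot. The proof uses the concavity of the logarithm and the decomposition of an injective map into paths and cycles. It also yields the other two lower bounds of their paper.
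\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, an agent has to pay for finding out which arms are bad. Lai and Robbins~\cite{LR} determined the asymptotic price for one play per step, and Anantharam, Varaiya and Walrand~\cite{AVW} did so for several equivalent plays. Vorobev and Gusev~\cite{VG} allowed the reward of an arm to depend on the slot it occupies, as it does on a page of search results. Their main result~\cite[Theorem~1]{VG} is an explicit lower bound for the regret when the slot rewards add up.

A proof of this bound has two tasks. The first is to show that a good strategy collects about $\log T$ units of information on each useless arm. In~\cite{VG}, this takes the strong law of large numbers, a change of measure on a family of events, and a covering of a simplex by cuboids. The shortest later technique we know is that of Garivier, M\'enard and Stoltz~\cite{GMS}, which refines~\cite{KCG} and remains in use (see, e.g., \cite[Theorem~1]{Ramdas}). It computes the divergence between two laws of the history, passes to two Bernoulli laws by data processing on an enlarged probability space, and then estimates the binary divergence.

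The second task is to add up the prices of different arms, although one step may explore several of them. In~\cite{VG}, this rests on a lemma about rescheduling plays across steps, whose proof is only sketched. Lagr\'ee, Vernade and Capp\'e~\cite{LVC} treat the special case of Bernoulli rewards whose means are products of a slot factor and an arm factor. They derive an optimization problem of the Graves--Lai type~\cite{GL}, relax its constraints and, following~\cite{CMPL}, identify the support of a solution. For means of this product form, Vahabi et al.~\cite[Lemma~9]{VLVC} bound the regret of a list from below by a sum over its useless arms, but with terms that are in general too small to give the required coefficient.

In this paper, each task is reduced to one displayed formula. For the first, we apply Jensen's inequality to $\log(1+M)$, where $M$ counts the steps at which the arm is not played. No auxiliary events, data processing or binary divergence are needed. For the second, we prove an inequality of the same shape as in~\cite{VLVC}, with the full coefficients and for arbitrary additive rewards. It concerns a single list, so nothing has to be rescheduled and no optimization problem has to be solved.

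The tools themselves are known. The idea of working with a count instead of an event is taken from~\cite{GMS}. Our use of Jensen's inequality is the easy half of the Donsker--Varadhan formula~\cite{DV}, and a version conditioned on an event appears in~\cite{KCG}. The paths and cycles are the alternating ones of matching theory~\cite{Berge}, and the inequality they give is closely related to Shapley's theorem that two agents on the same side of an assignment problem are substitutes~\cite{Shapley}. Our contribution is the proof assembled from them. Section~\ref{Formalization} recalls the model, and Section~\ref{LowerBound} contains the statements and then the proofs.

\section{Problem Formalization}\label{Formalization}

We keep the model and most of the notation of~\cite{VG}. There are slots $S=\{1,\ldots,m\}$ and arms $1,\ldots,N$ with unknown parameters $A=(a_1,\ldots,a_N)\in\bA^N$. A \emph{list} is an injective map $\pi\colon S\to\{1,\ldots,N\}$. We write $\Pi$ for the set of lists and put $\bar a_\pi=(a_{\pi(1)},\ldots,a_{\pi(m)})$. Each $\bar a\in\bA^m$ determines a random observation $F(\bar a)$ with density or probability function $f(\cdot,\bar a)$. The reward $R(\bar a)$ is a fixed function of $F(\bar a)$ and is integrable.

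At step $t$, the agent selects a list $\pi_t$ on the basis of the past, possibly at random, and sees a fresh sample $F_t$ of $F(\bar a_{\pi_t})$. Let $N_T(\pi)$ count the steps $t\le T$ with $\pi_t=\pi$. The regret of a list and the cumulative regret are
\[
\Reg(\pi)=\max_{\pi'\in\Pi}\E R(\bar a_{\pi'})-\E R(\bar a_\pi),
\qquad
\RegT=\sum_{\pi\in\Pi}\E N_T(\pi)\,\Reg(\pi).
\]
A strategy is \emph{uniformly good} if $\RegT=o(T^\alpha)$ for all $\alpha>0$ and all $A\in\bA^N$. A list is \emph{optimal} if its regret is zero, and there may be several such lists. An arm is \emph{relevant} if some optimal list contains it, and \emph{irrelevant} otherwise. We number the arms so that the relevant ones are $1,\ldots,n$ and the list $(1,\ldots,m)$ is optimal.

\section{Lower Bounds for Regret}\label{LowerBound}

Throughout this section, we fix an arbitrary $A\in\bA^N$ and an arbitrary uniformly good strategy. Let $I(\bar a,\bar b)$ be the Kullback--Leibler divergence from $f(\cdot,\bar a)$ to $f(\cdot,\bar b)$. As in~\cite{VG}, all these divergences are finite. They are also assumed there to be positive for $\bar a\ne\bar b$. We do not need this, and we read a ratio with zero denominator as $+\infty$.

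Let $\bar a^{\{k\gets b\}}$ be $\bar a$ with its $k$-th entry replaced by $b$, and let $\Pi_j$ be the set of lists containing arm $j$. The information collected against the hypothesis that arm $j$ has parameter $b$ is
\[
D_T(j,b)=\sum_{\pi\in\Pi_j}\E N_T(\pi)\,I\bigl(\bar a_\pi,\bar a_\pi^{\{\pi^{-1}(j)\gets b\}}\bigr).
\]
We call a value $a^*\in\bA$ \emph{improving} if $\E R(\bar a_{\pi}^{\{k\gets a^*\}})>\E R(\bar a_{\pi})$ for some optimal list $\pi$ and some slot $k$. The first assumption of~\cite{VG} supplies improving values close to the parameter of any relevant arm.

\begin{assump}\label{Dense}
Denseness condition: given $\bar a_0\in\bA^m$, a slot $k$, a finite set $\bar A\subset\bA^m$ and $\rho>0$, one can find $a^*\in\bA$ such that
(i)~$\E R(\bar a_0^{\{k\gets a^*\}})>\E R(\bar a_0)$, and
(ii)~$I(\bar a,\bar a^{\{k'\gets a^*\}})\le(1+\rho)\,I(\bar a,\bar a^{\{k'\gets\bar a_0(k)\}})$
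whenever $\bar a\in\bar A$ and $k'\in S$ satisfy $\E R(\bar a_0^{\{k\gets\bar a(k')\}})\ne\E R(\bar a_0)$.
\end{assump}

\begin{lemma}\label{Info}
Let $j$ be an irrelevant arm. The inequality
\begin{equation}\label{InfoBound}
\liminf_{T\to\infty}\frac{D_T(j,b)}{\log T}\ge1
\end{equation}
holds (a)~for every improving value $b$, and (b)~under Assumption~\ref{Dense}, for $b=a_i$ with any $i\le n$.
\end{lemma}

Part~(a) is a constraint of the usual Graves--Lai form, and part~(b) is the implicit bound of~\cite[Lemma~1]{VG}. It becomes explicit when the slots contribute separately.

\begin{assump}\label{Decomp}
Decomposition condition: (i)~$\E R(\bar a)=\sum_{k\in S}w(k,\bar a(k))$ for some function $w$, and (ii)~$F(\bar a)$ consists of independent components $F(k,\bar a(k))$, $k\in S$, where the law of $F(k,a)$ depends only on $k$ and $a$.
\end{assump}

In~\cite{VG}, $F(k,a)$ is the reward earned in slot $k$ and $w(k,a)$ is its mean. Here $F(k,a)$ may also be a vector. Other kinds of additional feedback are covered by the remark at the end of this section.

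Let $I_k(a,b)$ be the divergence from the law of $F(k,a)$ to that of $F(k,b)$, let $N_T(k,j)$ count the steps $t\le T$ with $\pi_t(k)=j$, and put $\Reg(k,j)=\min\{\Reg(\pi):\pi(k)=j\}$. The main theorem reads as follows.

\begin{theorem}[{\cite[Theorem~1]{VG}}]\label{Main}
If Assumptions~\ref{Dense} and~\ref{Decomp} hold, then
\[
\liminf_{T\to\infty}\frac{\RegT}{\log T}\ge\sum_{j>n}\max_{i\le n}\min_{k\in S}\frac{\Reg(k,j)}{I_k(a_j,a_i)}.
\]
\end{theorem}

The minimum appears because the agent may test an arm in the slot where information is cheapest. This freedom is lost if the behavior of an arm can be altered in one slot alone.

\begin{assump}\label{Uncorr}
Uncorrelation-over-positions denseness condition: given a slot $k$, values $a,b\in\bA$ with $w(k,a)<w(k,b)$ and $\rho>0$, one can find $a^*\in\bA$ such that
(i)~$w(k,a^*)>w(k,b)$,
(ii)~$I_k(a,a^*)\le(1+\rho)I_k(a,b)$, and
(iii)~$F(k',a^*)$ and $F(k',a)$ have the same law for all $k'\ne k$.
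\end{assump}

This is implied by the third assumption of~\cite{VG}. Let $A_k^*$ be the set of arms that occupy slot $k$ in some optimal list.

\begin{theorem}[{\cite[Theorem~2]{VG}}]\label{Second}
If Assumptions~\ref{Decomp} and~\ref{Uncorr} hold, then, for all $j>n$, $k\in S$ and $i\in A_k^*$,
\begin{equation}\label{SlotBound}
\liminf_{T\to\infty}\frac{\E N_T(k,j)}{\log T}\ge\frac1{I_k(a_j,a_i)}.
\end{equation}
Moreover,
\[
\liminf_{T\to\infty}\frac{\RegT}{\log T}\ge\sum_{j>n}\sum_{k\in S}\max_{i\in A_k^*}\frac{\Reg(k,j)}{I_k(a_j,a_i)}.
\]
\end{theorem}

We turn to the proofs.

\medskip\noindent\textbf{Proof of Lemma~\ref{Info}.}
(a) Let $A^*$ be $A$ with $a_j$ replaced by $b$, and mark the objects related to $A^*$ with a star. Let $M$ be the number of steps $t\le T$ at which arm $j$ is not played. Under $A$, no list containing $j$ is optimal. Under $A^*$, no list avoiding $j$ is optimal: such lists keep their expected rewards, while the optimum grows because $b$ is improving. Since $\Pi$ is finite, $\E(T-M)=O(\RegT)$ and $\E^*M=O(\RegT^*)$. The strategy is uniformly good, so
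\begin{equation}\label{Counts}
\E M/T\to1,\qquad \log(1+\E^*M)=o(\log T).
\end{equation}

Put $L=\sum_{t\le T}\log\bigl(f(F_t,\bar a_{\pi_t})/f(F_t,\bar a^*_{\pi_t})\bigr)$. As all divergences are finite, $L$ is integrable and the two laws of the history $(\pi_t,F_t)_{t\le T}$ are equivalent. The likelihood ratio of $A^*$ to $A$ is $e^{-L}$, because the factors contributed by the strategy cancel. Conditioning the $t$-th term of $L$ on $\pi_t$ gives $\E L=D_T(j,b)$. Therefore,
\begin{equation}\label{Key}
\log(1+\E^*M)=\log\E\bigl[(1+M)e^{-L}\bigr]
\ \ge\ \E\log(1+M)-\E L
\ \ge\ \frac{\E M}{T}\log(1+T)-D_T(j,b).
\end{equation}
The first inequality is Jensen's, and the second holds because $\log(1+x)$ lies above its chord on $[0,T]$. Divide by $\log T$ and use Equation~\ref{Counts}.

(b) Take an optimal list $\pi_0$ and a slot $k$ with $\pi_0(k)=i$. Apply Assumption~\ref{Dense} to $\bar a_{\pi_0}$, this slot, the set $\{\bar a_\pi:\pi\in\Pi_j\}$ and any $\rho>0$. By~(i), the resulting value $a^*$ is improving. Replacing $i$ by $j$ in $\pi_0$ lowers the expected reward, since $j$ is irrelevant. Hence (ii) applies to every $\pi\in\Pi_j$ with $k'=\pi^{-1}(j)$, and $D_T(j,a^*)\le(1+\rho)D_T(j,a_i)$. Use part~(a) and let $\rho\to0$.
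\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{Main}.}
We first show that a list pays in full for each of its irrelevant arms.

\begin{lemma}\label{Split}
Under Assumption~\ref{Decomp}(i), every list $\pi$ satisfies $\Reg(\pi)\ge\sum_{k:\,\pi(k)>n}\Reg(k,\pi(k))$.
\end{lemma}

\noindent\textbf{Proof.}
On the vertex set $\{1,\ldots,N\}$, draw an arrow $k\to\pi(k)$ for each $k\in S$. At most one arrow enters and at most one leaves each vertex, so the components are paths and cycles, possibly with one vertex. No arrow leaves an irrelevant arm, so each irrelevant arm is the last vertex of its own path.

For a component $C$, let $\pi_C(k)=\pi(k)$ for $k\in S\cap C$ and $\pi_C(k)=k$ for $k\in S\setminus C$. This is a list, because $\pi$ maps $S\cap C$ injectively into $C$. Since $(1,\ldots,m)$ is optimal,
\begin{equation}\label{Paths}
\Reg(\pi)=\sum_{k\in S}\bigl(w(k,a_k)-w(k,a_{\pi(k)})\bigr)=\sum_C\Reg(\pi_C).
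\end{equation}
All terms of the last sum are nonnegative. If $C$ ends with an arrow $k\to j$, where $j>n$, then $\pi_C(k)=j$, and so $\Reg(\pi_C)\ge\Reg(k,j)$.
\qed

\medskip
Summing Lemma~\ref{Split} over the lists $\pi_1,\ldots,\pi_T$ and taking expectations, we get
\begin{equation}\label{Charge}
\RegT\ge\sum_{j>n}\sum_{k\in S}\E N_T(k,j)\,\Reg(k,j).
\end{equation}
By Assumption~\ref{Decomp}(ii), changing the parameter in one slot changes only one factor of the density, so
\begin{equation}\label{Product}
D_T(j,b)=\sum_{k\in S}\E N_T(k,j)\,I_k(a_j,b).
\end{equation}
For each $j>n$, let $c_j$ be the $j$-th summand in the theorem, and let $i_j$ attain its maximum. By Lemma~\ref{Info}(b), the numbers $I_k(a_j,a_{i_j})$, $k\in S$, cannot all vanish, so $c_j$ is finite. By definition, $\Reg(k,j)\ge c_jI_k(a_j,a_{i_j})$ for every $k$. Thus Equations~\ref{Charge} and~\ref{Product} give $\RegT\ge\sum_{j>n}c_jD_T(j,a_{i_j})$, and Lemma~\ref{Info}(b) completes the proof.
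\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{Second}.}
Take an optimal list with arm $i$ in slot $k$. Replacing $i$ by $j$ lowers its expected reward, so $w(k,a_j)<w(k,a_i)$. Assumption~\ref{Uncorr} with $a=a_j$ and $b=a_i$ provides an improving value $a^*$ for which Equation~\ref{Product} becomes
\[
D_T(j,a^*)=\E N_T(k,j)\,I_k(a_j,a^*)\le(1+\rho)\,\E N_T(k,j)\,I_k(a_j,a_i).
\]
Applying Lemma~\ref{Info}(a) and letting $\rho\to0$, we obtain $I_k(a_j,a_i)>0$ and Equation~\ref{SlotBound}. The regret bound follows by substitution into Equation~\ref{Charge}.
\qed

\medskip\noindent\textbf{Remark on additional feedback.}
The decomposition condition of~\cite{VG} says only that the slot rewards are among the components of $F(\bar a)$, but the proof there takes the whole density to be their product. Assumption~\ref{Decomp}(ii) makes this explicit. For completely arbitrary feedback, our proof of Theorem~\ref{Main} remains valid once $I_k(a_j,a_i)$ is defined as $\max_{\pi:\,\pi(k)=j}I(\bar a_\pi,\bar a_\pi^{\{k\gets a_i\}})$, because only the direction ``$\le$'' of Equation~\ref{Product} is used. This agrees with the original definition whenever the additional components carry no further information about the parameters.

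Informative components cannot be left out of $I_k$. Indeed, let $m=1$ and $\bA=\mathbb{R}$, and let the agent see two independent $\mathcal N(a,1)$ samples, of which the first is the reward. Write $\Delta_j=\max_ia_i-a_j$. The divergence of the rewards alone would give the coefficient $\sum_{j>n}2/\Delta_j$. However, for normal arms with known variance $\sigma^2$, the rule of~\cite{LR} has regret $(\sum_{j>n}2\sigma^2/\Delta_j+o(1))\log T$. Applied to the average of the two samples, it achieves the coefficient $\sum_{j>n}1/\Delta_j$.

\section{Conclusion}

We derived the lower bounds of~\cite{VG} from two elementary facts. Equation~\ref{Key} shows how much information must be collected on an irrelevant arm, and Equation~\ref{Paths} shows that testing several such arms in one list brings no discount. Neither fact requires a unique optimal list or a factorization of the rewards. The algorithm of~\cite[Section~4]{VG}, which needs further assumptions, is a separate matter and was not considered here.

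\begin{thebibliography}{99}

\bibitem{AVW}
V.~Anantharam, P.~Varaiya, and J.~Walrand.
Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays. Part~I: I.i.d.\ rewards.
\emph{IEEE Transactions on Automatic Control}, 32(11):968--976, 1987.

\bibitem{Berge}
C.~Berge.
Two theorems in graph theory.
\emph{Proceedings of the National Academy of Sciences}, 43(9):842--844, 1957.

\bibitem{CMPL}
R.~Combes, S.~Magureanu, A.~Proutiere, and C.~Laroche.
Learning to rank: Regret lower bounds and efficient algorithms.
In \emph{ACM SIGMETRICS}, pages 231--244, 2015.

\bibitem{DV}
M.~D. Donsker and S.~R.~S. Varadhan.
Asymptotic evaluation of certain Markov process expectations for large time.~IV.
\emph{Communications on Pure and Applied Mathematics}, 36(2):183--212, 1983.

\bibitem{GMS}
A.~Garivier, P.~M\'enard, and G.~Stoltz.
Explore first, exploit next: The true shape of regret in bandit problems.
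\emph{Mathematics of Operations Research}, 44(2):377--399, 2019. arXiv:1602.07182.

\bibitem{GL}
T.~L. Graves and T.~L. Lai.
Asymptotically efficient adaptive choice of control laws in controlled Markov chains.
\emph{SIAM Journal on Control and Optimization}, 35(3):715--743, 1997.

\bibitem{KCG}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier.
On the complexity of best-arm identification in multi-armed bandit models.
\emph{Journal of Machine Learning Research}, 17(1):1--42, 2016.

\bibitem{LVC}
P.~Lagr\'ee, C.~Vernade, and O.~Capp\'e.
Multiple-play bandits in the position-based model.
In \emph{NIPS}, 2016. arXiv:1606.02448.

\bibitem{LR}
T.~L. Lai and H.~Robbins.
Asymptotically efficient adaptive allocation rules.
\emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

\bibitem{Ramdas}
A.~Ramdas.
Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values.
arXiv:2612.15875, 2026.

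\bibitem{Shapley}
L.~S. Shapley.
Complements and substitutes in the optimal assignment problem.
Research Memorandum RM-2240, RAND Corporation, 1958.

\bibitem{VLVC}
H.~Vahabi, P.~Lagr\'ee, C.~Vernade, and O.~Capp\'e.
Sequential ranking under random semi-bandit feedback.
arXiv:1603.01450, 2016.

\bibitem{VG}
A.~Vorobev and G.~Gusev.
Lower bounds for multi-armed bandit with non-equivalent multiple plays.
arXiv:1507.04910, 2015.

\end{thebibliography}

\end{document}
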